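# Main Eigenvalues and the Projected Relaxation of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection bound for the symmetric quadratic assignment problem comes from minimizing $tr\,AXBX^t$ over the orthogonal matrices with unit row and column sums. This minimum has a closed form if $A$ has constant row sums, that is, one main eigenvalue, and it is NP-hard to compute in general. We show that if $A$ has two main eigenvalues, then for every symmetric $B$ the minimum can be computed within $\varepsilon\|A\|\|B\|$ in time polynomial in the input length and $1/\varepsilon$. The method is linear programming over a polytope of polynomials with separated roots. We also show that, unless FPT = W[1], there is no such scheme for general $A$ and $B$, even if its running time may be multiplied by any computable function of their numbers of main eigenvalues.

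**Key Words:** quadratic assignment problem, projection bound, main eigenvalues, interlacing, approximation scheme, parameterized complexity.

## 1 Introduction

The symmetric *Quadratic Assignment Problem* QAP, without linear term, asks for the minimum of $tr\,AXBX^t$ over the $n\times n$ permutation matrices $X$, where $A$ and $B$ are real and symmetric. Permutation matrices are orthogonal and fix the vector $u$ of all ones. A lower bound is therefore

$$OE(A,B):=\min\{tr\,AXBX^t : X^tX=I,\ Xu=u\}.$$

This relaxation is due to Hadley, Rendl and Wolkowicz [11]. Eliminating the constraint $Xu=u$ leaves a problem over a smaller orthogonal group, with a linear term of rank one. Their *projection bound* PB treats the quadratic and the linear term separately. In one case [11, Corollary 4.1] they solve the relaxation itself, namely when $u$ is an eigenvector of $A$.

What happens if $u$ is a sum of two eigenvectors of $A$? An eigenvalue is called *main* if its eigenspace is not orthogonal to $u$, see [16]. So we are asking how the difficulty of the relaxation depends on the number of main eigenvalues. There are at most two whenever $A$ can be partitioned symmetrically into $2\times2$ blocks with constant row sums. Examples are regular flow graphs padded with dummy facilities, semiregular bipartite graphs, and the matrices that model graph partitioning into any number of parts of two sizes.

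The linear term is a long-standing obstacle. Lagrangian duality is exact without it [2]. With it, one has trust region relaxations [13], the convex quadratic bound [1], and a solution for the special case of partitioning a graph into two parts [15]. The same minimum has been proposed as a distance between graphs, and is there replaced by upper and lower estimates [12]. Recently Chen and Xia [5] proved that computing $OE(A,B)$ is NP-hard. Their reduction uses exponentially large numbers, so it does not exclude an algorithm polynomial in $1/\varepsilon$, and they leave strong NP-hardness open.

We give such an algorithm when $A$ has two main eigenvalues (Theorem 4.1), although the problem can then have arbitrarily many local minima. We show that none exists in general unless FPT = W[1] (Theorem 5.1).

Section 2 rewrites the case of two main eigenvalues as a problem over a box of interlacing eigenvalues. Section 3 solves a discrete problem on the roots of a polynomial. Section 4 combines the two, and derives a bound for QAP that is at least as good as both PB and $OE$. Section 5 contains the hardness result, and Section 6 some comments.

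## 2 The projected relaxation

We write $\mathcal O_m$ for the orthogonal matrices of order $m$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i(\cdot)$ are in nondecreasing order. As in [11], $r(M):=Mu$ and $s(M):=u^tMu$, and $\langle x,y\rangle_-$ is the smallest scalar product of $x$ with a permutation of $y$.

**Theorem 2.1** [9] *For symmetric $H$ and $K$ of order $m$,*
$$\max_{Y\in\mathcal O_m}tr\,HYKY^t=\sum_i\lambda_i(H)\lambda_i(K).$$

Let $v:=u/\sqrt n$, let $P=[v\ V]$ be orthogonal, and put

$$\hat A:=V^tAV,\quad a:=V^tAv,\quad \hat B:=V^tBV,\quad b:=V^tBv.$$

By [11, Section 3], the feasible matrices are $X=vv^t+VYV^t$ with $Y\in\mathcal O_{n-1}$, and

$$tr\,AXBX^t=s(A)s(B)/n^2+tr\,\hat AY\hat BY^t+2a^tYb. \tag{2.1}$$

It is convenient to maximize. Define

$$\Phi(H,K,a,b):=\max_{Y\in\mathcal O_m}\ tr\,HYKY^t+2a^tYb .$$

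Since $Y$ may be replaced by $-Y$,

$$OE(A,B)=s(A)s(B)/n^2-\Phi(\hat A,-\hat B,a,b). \tag{2.2}$$

The number $dev(A):=\|a\|\le\|A\|$ is the standard deviation of the row sums of $A$. The number of main eigenvalues is

$$main(A)=\dim span\{u,Au,A^2u,\dots\}=1+\dim span\{a,\hat Aa,\hat A^2a,\dots\}.$$

Thus $main(A)=1$ means $a=0$, and $main(A)=2$ means that $a$ is an eigenvector of $\hat A$.

Now let $K=diag(\beta_1,\dots,\beta_m)$ with $\beta_1<\dots<\beta_m$ and $m\ge2$. For a unit vector $z$, let $\nu_1\le\dots\le\nu_{m-1}$ be the eigenvalues of the compression of $K$ to $z^\perp$. The first part of the next lemma is classical [7].

**Lemma 2.1** *As $z$ ranges over the unit sphere, $\nu$ ranges over the box $\mathcal I:=\prod_i[\beta_i,\beta_{i+1}]$, and*

$$|z_j|=z_j(\nu):=\left(\frac{\prod_i(\beta_j-\nu_i)}{\prod_{l\ne j}(\beta_j-\beta_l)}\right)^{1/2}. \tag{2.3}$$

*Let $H$ be symmetric, with a unit eigenvector $e$ for the eigenvalue $\alpha_0$ and remaining eigenvalues $\alpha_0+\alpha_1\le\dots\le\alpha_0+\alpha_{m-1}$. Then*

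$$\max\{tr\,HYKY^t: Y\in\mathcal O_m,\ Y^te=z\}=\alpha_0\,tr\,K+\sum_{i\ge1}\alpha_i\nu_i .$$

**Proof.** The characteristic polynomial of the compression is
$$z^t\,adj(xI-K)\,z=\sum_jz_j^2\prod_{l\ne j}(x-\beta_l).$$
Setting $x=\beta_j$ gives (2.3), and $\nu\in\mathcal I$ by interlacing. Conversely, for $\nu\in\mathcal I$ the quotients in (2.3) are nonnegative. By Lagrange interpolation they sum to one and produce the polynomial $\prod_i(x-\nu_i)$.

For the second part, $H-\alpha_0I$ annihilates $e$, and $Y$ is an arbitrary isometry from $z^\perp$ to $e^\perp$. Apply Theorem 2.1 on these subspaces. $\square$

If $a=\|a\|e$, then $a^tYb=\|a\|z^tb$, and the signs of the $z_j$ are free. With $c_j:=2\|a\||b_j|$ we get

$$\Phi(H,K,a,b)=\alpha_0\,tr\,K+\max_{\nu\in\mathcal I}F(\nu),\qquad F(\nu):=\sum_{i\ge1}\alpha_i\nu_i+\sum_jc_jz_j(\nu). \tag{2.4}$$

The function $F$ need not be concave. We will use two other properties: the $\alpha_i$ are ordered, and the nonlinear part depends on $\nu$ through the values of the single polynomial $\prod_i(x-\nu_i)$.

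## 3 Optimization over polynomials with separated roots

Let rational numbers

$$x_1^-<x_1^+<x_2^-<x_2^+<\dots<x_N^-<x_N^+,\qquad w_1\le\dots\le w_N$$

be given. For $S\subseteq\{1,\dots,N\}$ put

$$q_S(x):=\prod_{i\in S}(x-x_i^+)\prod_{i\notin S}(x-x_i^-),\qquad T(S):=\sum_{i\in S}w_i(x_i^+-x_i^-).$$

We want to maximize $L(q_S)+T(S)$, where $L$ is an arbitrary linear functional on the polynomials of degree at most $N$.

This set function need not be supermodular. We nevertheless follow Lovász's treatment of submodular functions [14] and interpolate along chains of sets. The difference is that we replace the unit cube by

$$\mathcal P:=\{q \text{ monic of degree }N:\ (-1)^{N-i}q(x_i^-)\le0\le(-1)^{N-i}q(x_i^+)\ \ \forall i\}.$$

A monic polynomial of degree $N$ lies in $\mathcal P$ if and only if it has exactly one root in each interval $[x_i^-,x_i^+]$. So $\mathcal P$ is a polytope, and it contains every $q_S$. The convexity of such sets of polynomials is well known [8]. Symmetric multi-affine functions of variables that share one interval are treated in [18].

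**Lemma 3.1** *Every $q\in\mathcal P$ has exactly one representation as a convex combination $q=\sum_j\lambda_jq_{S_j}$ with all $\lambda_j>0$ and $S_1\supsetneq S_2\supsetneq\cdots$. For rational $q$ it can be found in polynomial time.*

**Proof.** Let $S=S(q):=\{i:q(x_i^-)\ne0\}$. We use induction on $|S|$. If $q=q_S$, which includes the case $S=\emptyset$, we have a representation.

Otherwise let $q'$ be the last point of $\mathcal P$ on the ray from $q_S$ through $q$. Some inequality of $\mathcal P$ is tight at $q'$ but not at $q_S$. It belongs either to a point $x_i^-$ with $i\in S$ or to a point $x_i^+$ with $i\notin S$. For $i\notin S$ the whole ray vanishes at $x_i^-$, so $q'(x_i^+)\ne0$. The first alternative therefore holds, and $S(q')\subsetneq S$. Now $q$ lies strictly between $q_S$ and $q'$, and induction gives existence.

In any representation, the nonzero values $q_{S_j}(x_i^-)$ have the same sign for fixed $i$. Hence $S_1=S(q)$. If there are further terms, their normalized sum lies on the above ray and vanishes at $x_i^-$ for $i\in S_1\setminus S_2$. It is therefore $q'$, and induction gives uniqueness.

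The polynomials of a chain are linearly independent: if $i\in S_j\setminus S_{j+1}$, then $x_i^-$ is a root of $q_{S_{j+1}},q_{S_{j+2}},\dots$ but not of $q_{S_j}$. So the $\lambda_j$ are the unique solution of a linear system of polynomial size. The intermediate polynomials of the construction then have polynomial size too, and there are at most $N+1$ steps. $\square$

Define $\hat T(q):=\sum_j\lambda_jT(S_j)$. For a maximal chain $\mathcal C$, which has $N+1$ members, let $T_{\mathcal C}$ be the linear functional with $T_{\mathcal C}(q_S)=T(S)$ for all $S\in\mathcal C$.

**Lemma 3.2** *$\hat T$ is concave on $\mathcal P$, and $\hat T=\min_{\mathcal C}T_{\mathcal C}$.*

**Proof.** For $i<k$ outside $S$ we have

$$(x_k^--x_i^-)\,q_{S+i+k}+(x_k^+-x_i^+)\,q_S=(x_k^+-x_i^-)\,q_{S+i}+(x_k^--x_i^+)\,q_{S+k}. \tag{3.1}$$

Indeed, after the common factors are cancelled, both sides are quadratics with the same leading coefficient and the same values at $x_i^-$ and $x_i^+$. All four coefficients in (3.1) are positive. If each polynomial is replaced by the value of $T$ on its set, the left side exceeds the right side by

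$$(w_k-w_i)(x_i^+-x_i^-)(x_k^+-x_k^-)\ \ge\ 0. \tag{3.2}$$

By Lemma 3.1, the simplices $conv\{q_S:S\in\mathcal C\}$ triangulate $\mathcal P$. The function $\hat T$ is continuous and equals $T_{\mathcal C}$ on the simplex of $\mathcal C$.

Suppose the simplices of $\mathcal C$ and $\mathcal C'$ share a facet. Then the chains differ in just one member. Both contain some $S$ and $S+i+k$, one contains $S+i$, and the other contains $S+k$. By (3.1) and (3.2), $T_{\mathcal C}\ge T_{\mathcal C'}$ at the vertex that belongs only to $\mathcal C'$, and hence on the whole simplex of $\mathcal C'$.

So the slope of $\hat T$ along a line does not increase when the line crosses a facet. A generic segment meets no face of dimension less than $N-1$, and $\hat T$ is concave on it. By continuity $\hat T$ is concave on $\mathcal P$. Finally, a concave function that equals $T_{\mathcal C}$ on a set with nonempty interior is at most $T_{\mathcal C}$ everywhere. $\square$

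**Theorem 3.1** *For every rational linear functional $L$, a set $S$ maximizing $L(q_S)+T(S)$ can be found in polynomial time.*

**Proof.** Consider the linear program

$$\max\{L(q)+t:\ q\in\mathcal P,\ \ t\le T_{\mathcal C}(q)\ \ \forall\mathcal C\}.$$

Each constraint has polynomial size. To separate a point $(q,t)$, first check the $2N$ inequalities of $\mathcal P$. Then find the chain of $q$, extend it to a maximal chain $\mathcal C$, and check $t\le T_{\mathcal C}(q)$. This suffices by Lemma 3.2. A rational linear program with these two properties can be solved in polynomial time [10, Theorem 6.4.9].

The optimal value is at least $L(q_S)+T(S)$ for every $S$. It is also a convex combination of these numbers over the chain of an optimal $q$. So the members of that chain are maximizers. $\square$

## 4 Bounds for two main eigenvalues

To apply Theorem 3.1 to (2.4) we must remove the square roots. Moving a root $\nu$ across a short interval changes $\sqrt{|\beta-\nu|}$ by nearly the same factor as moving it across the middle half changes $|\beta-\nu|$. A similar use of half steps occurs in the discretization of confocal quadrics [4]. For grid methods in continuous submodular optimization, see [3].

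If $main(B)=1$, then (2.2) and Theorem 2.1 give $OE(A,B)$ in closed form, so we exclude this case.

**Theorem 4.1** *Let $A$ and $B$ be rational symmetric matrices with $main(A)=2$ and $main(B)\ge2$, and let $0<\varepsilon<1$ be rational. In time polynomial in the input length and $1/\varepsilon$, one can compute a rational $\zeta$ with*

$$\zeta\ \le\ OE(A,B)\ \le\ \zeta+\varepsilon\,dev(A)\,dev(B).$$

**Proof.** We may assume that $m=n-1\ge2$ and that $1/\varepsilon$ is an integer. Scale $A$ and $B$ so that $\|a\|,\|b\|\in[1/2,1]$. It suffices to compute $\Phi(H,K,a,b)$, where $H=\hat A$ and $K=-\hat B$, within $O(\varepsilon)$ with an absolute constant. One then rescales $\varepsilon$ and shifts the output.

*Rational data.* The eigenvalues of $H$ and $K$, and the lengths of the projections of $b$ on the eigenspaces of $K$, are algebraic numbers that can be computed to polynomially many bits in polynomial time. Use an eigenbasis of $K$ in which each of these projections lies along a basis vector. Changing $H$, $K$ and $b$ by $\delta\le1$ in norm changes $\Phi$ by $O(n\delta(1+\|H\|+\|K\|))$. We may therefore work with (2.4), assuming that all $\alpha_i,\beta_j,c_j$ are rational, the $\beta_j$ are distinct, $c_j>0$ and $\|c\|\le3$. Note that $\sum_jc_jz_j(\nu)\le3$.

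*The grid.* Each $z_j^2$ is a polynomial in $\nu$ whose gradient on $\mathcal I$ has a bound of polynomial bit length, and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. So we can choose $\kappa>0$ of polynomial bit length, less than a quarter of every gap $\beta_{i+1}-\beta_i$, such that restricting each $\nu_i$ to $[\beta_i+\kappa,\beta_{i+1}-\kappa]$ lowers $\max F$ by at most $\varepsilon$.

Cut each of these intervals at its midpoint, and at the points whose distance from the nearer of $\beta_i,\beta_{i+1}$ is $2\kappa,4\kappa,8\kappa,\dots$. The total number $N_0\ge m$ of pieces is polynomial. Put $h:=\varepsilon/N_0$ and cut each piece into $1/h$ equal *cells*. There are $N=N_0/h$ cells, and the length of each is at most $h$ times its distance from every $\beta_j$.

Round each $\nu_i$ to an endpoint of its cell, in a direction that does not decrease $\alpha_i\nu_i$. This changes each $z_j$ by a factor of at most $(1+h)^{m/2}\le e^{\varepsilon}$. So the maximum of $F$ over grid points is within $O(\varepsilon)$ of its maximum over $\mathcal I$.

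*The discrete problem.* Number all cells from left to right. If cell $k$ lies in $(\beta_i,\beta_{i+1})$ and has midpoint $t$ and length $d$, put

$$x_k^\pm:=t\pm d/4,\qquad w_k:=2\alpha_i .$$

The $w_k$ are nondecreasing. Let $\nu^0_i:=\beta_i+\kappa$, choose rationals $\gamma_j$ within a factor $e^{\varepsilon}$ of $c_jz_j(\nu^0)$, and define

$$\tilde F(S):=\sum_i\alpha_i\nu_i^0+T(S)+\sum_j\gamma_j\frac{q_S(\beta_j)}{q_\emptyset(\beta_j)} .$$

By Theorem 3.1 we can maximize $\tilde F$ in polynomial time.

Call $S$ *initial* if, within each interval $(\beta_i,\beta_{i+1})$, its cells precede the other cells. Initial sets correspond bijectively to grid points $\nu(S)$, where $\nu_i(S)-\nu_i^0$ is the total length of the cells of $S$ in the $i$-th interval. For such sets, the first two terms of $\tilde F(S)$ add up to exactly $\sum_i\alpha_i\nu_i(S)$.

For the last term, consider cell $k$ and put $y:=d/(4(\beta_j-t))$, so that $|y|\le h/4$. Then

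$$\left|\log\frac{\beta_j-x_k^+}{\beta_j-x_k^-}-\frac12\log\frac{\beta_j-t-d/2}{\beta_j-t+d/2}\right|=|\mathrm{artanh}\,2y-2\,\mathrm{artanh}\,y|\le h^3 .$$

Sum over $k\in S$. The second logarithms telescope to $\log(z_j(\nu(S))/z_j(\nu^0))$, and $Nh^3\le\varepsilon$. So $\gamma_jq_S(\beta_j)/q_\emptyset(\beta_j)$ is within a factor $e^{2\varepsilon}$ of $c_jz_j(\nu(S))$. Hence

$$\tilde F(S)=F(\nu(S))+O(\varepsilon)\quad\text{for every initial } S. \tag{4.1}$$

*Maximizers are initial.* Let $S$ maximize $\tilde F$, and put

$$f(x):=\sum_j\frac{\gamma_j\,q_S(\beta_j)/q_\emptyset(\beta_j)}{\beta_j-x}.$$

The numerators are positive, so $f$ is strictly increasing on each $(\beta_i,\beta_{i+1})$. Let $k\in S$ and $l\notin S$ be cells in this interval. Removing $k$, or adding $l$, changes $\tilde F$ by

$$(x_k^+-x_k^-)\big(f(x_k^+)-2\alpha_i\big)\qquad\text{or}\qquad(x_l^+-x_l^-)\big(2\alpha_i-f(x_l^-)\big),$$

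respectively. Neither change is positive. Thus $f(x_k^+)\le f(x_l^-)$, which forces $k<l$.

Together with (4.1), this gives $\max\tilde F=\max F+O(\varepsilon)$. $\square$

The bound PB minimizes the linear term over permutation matrices, so it is not automatically below $OE(A,B)$. The two can be combined. For $0\le\theta\le1$, obtain $A_\theta$ from $A$ by multiplying the blocks $a$ and $a^t$ of $P^tAP$ by $\theta$. Put

$$\ell:=\tfrac2n\langle r(A),r(B)\rangle_--2s(A)s(B)/n^2,\qquad PB_\theta:=OE(A_\theta,B)+(1-\theta)\ell .$$

Then $PB_1=OE(A,B)$, and $PB_0$ is the bound PB of [11, Corollary 4.2].

**Corollary 4.1** *The number $\max_\theta PB_\theta$ is a lower bound for QAP and is at least $\max\{PB,\,OE(A,B)\}$. Under the assumptions of Theorem 4.1, it can be approximated from below within $\varepsilon\,dev(A)\,dev(B)$ in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** By (2.1), $tr\,AXBX^t=tr\,A_\theta XBX^t+2(1-\theta)a^tYb$. The minimum of
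$$2a^tYb=\tfrac2n\,r(A)^tXr(B)-2s(A)s(B)/n^2$$
over permutation matrices is $\ell$. So every $PB_\theta$ is a lower bound.

For rational $\theta>0$, the matrix $A_\theta$ is rational and has two main eigenvalues. Moreover, $PB_\theta$ is Lipschitz in $\theta$ with constant $4\|a\|\|b\|$. It therefore suffices to apply Theorem 4.1 at $O(1/\varepsilon)$ values of $\theta$. $\square$

## 5 Many main eigenvalues

We now show that Theorem 4.1 does not extend to all $A$. Unless FPT = W[1], the existence of a $k$-clique in a graph on $n_0$ vertices cannot be decided in time $f(k)\,n_0^{O(1)}$ for any computable $f$ [6]. We reduce from this problem.

Three ideas come from Chen and Xia [5]: a block that stores a variable in one entry of an orthogonal matrix, the inverse-square interaction between widely separated blocks, and clusters with binomial weights, including identity (5.4) below. Their variables are signs, and their precision is exponential. To work at polynomial precision we need blocks that store many values, error estimates independent of the block sizes, and interactions that are tuned exactly. The next three lemmas provide these.

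**Lemma 5.1** *Let $\psi\in C^2[-1,1]$ be constant on $[-1,1/2]$, with $\psi'(1)=0$ and $|\psi''|\le1/2$. For every $m\ge4$ there are diagonal matrices $H,K$ of order $m$ and norm at most $6$ such that*

$$g(\sigma):=\max\{tr\,HUKU^t+2\sigma:\ U\in\mathcal O_m,\ U_{11}=\sigma\} \tag{5.1}$$

*satisfies*

$$g(\sigma)-g(1)\le\psi(\sigma)-\psi(1)+O(1/m)\quad\text{on }[-1,1],$$
$$g(\sigma)-g(1)\ge\psi(\sigma)-\psi(1)-O(1/m)\quad\text{on }[1/2,1].$$

*The constants are absolute.*

**Proof.** Take $m-1$ intervals $[p_i^-,p_i^+]$, listed with $p_i^+$ nonincreasing. The first is $[0,1]$, and the others satisfy $0<p_i^-<p_i^+\le1$. Put

$$\beta_1:=0,\quad\beta_2:=1,\quad\beta_{i+1}:=\beta_i\,p_i^+/p_i^-\ \ (i\ge2),\qquad\alpha_i:=-p_i^+/\beta_{i+1}.$$

Since $-\alpha_{i+1}=p_{i+1}^-/\beta_{i+1}\le-\alpha_i$, we have $-1=\alpha_1\le\alpha_2\le\dots<0$. Let $H=diag(0,\alpha_1,\dots,\alpha_{m-1})$ and $K=diag(\beta)$. Lemma 2.1, with the substitution $p_i=-\alpha_i\nu_i$, gives

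$$g(\sigma)=2\sigma-\min\Big\{\sum_ip_i:\ p_i\in[p_i^-,p_i^+],\ \prod_i p_i/p_i^+=\sigma^2\Big\}.$$

For $\sigma>0$ this is a convex program in the variables $\log p_i$. At its solution, each $p_i$ is the point of its interval nearest to a common value $p\in(0,1]$. On a range of $p$ covered by exactly $k$ intervals, we have $d(\sum p_i)=k\,dp$ and $2\,d\sigma/\sigma=k\,dp/p$. Write $\sigma=e^{-\rho}$ and $w(\rho):=\log(p/\sigma)$. Then

$$w(0)=0,\qquad w'=1-2/k,\qquad g'(\sigma)=2-2e^{w}. \tag{5.2}$$

We choose the intervals so that $w$ follows $\theta(\rho):=\log(1-\psi'(e^{-\rho})/2)$. Note that $\theta(0)=\theta(\log2)=0$ and $|\theta'|\le1/3$. Divide $[0,\log2]$ into $M=\lfloor m/2\rfloor-1$ equal steps. On each step, give $w$ slope $-1$ if $w\ge\theta$ at its start, and slope $1/3$ otherwise. By induction $|w-\theta|\le2/M$ throughout, even if the comparisons are made with error $1/M$.

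The function $p=e^{w-\rho}$ is decreasing. For each step of slope $1/3$, take two copies of the interval that $p$ traverses. Then $k=3$ on these steps and $k=1$ on the others, as (5.2) requires. Let $p^*$ be the final value of $p$. Bring the number of intervals up to $m-1$ with disjoint subintervals of $[p^*/2,p^*]$. Then $\beta_m\le2^{4/3}\cdot2<6$.

By (5.2), $g'=\psi'+O(1/m)$ on $[1/2,1]$. For $0<\sigma<1/2$ we have $k\le2$, so $w\le2/M$ and $g'\ge-O(1/m)$. Hence $g(\sigma)\le g(1/2)+O(1/m)$ there, and at $\sigma=0$ by continuity. Finally, $g(-\sigma)\le g(\sigma)$ for $\sigma\ge0$. $\square$

The construction takes polynomial time, given approximate values of $\psi'$, and $g(1)=2-\sum_ip_i^+$.

For distinct reals $\xi_1,\dots,\xi_N$, let $J$ be the matrix with zero diagonal and $J_{ij}=(\xi_i-\xi_j)^{-2}$.

**Lemma 5.2** *For $i=1,\dots,N$, let $H_i,K_i$ be symmetric matrices of order $m_i$ and norm at most $6$, and define $g_i$ by (5.1). Put*
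$$H_0=\bigoplus_i H_i,\qquad K_0=\bigoplus_i K_i,\qquad \Delta=\bigoplus_i\xi_iI_{m_i}.$$
*Let $e$ be the vector whose $i$-th block $e_i$ is the first unit vector of $\Re^{m_i}$. For $R\ge R_0$,*

$$\Phi(R\Delta+H_0,R\Delta+K_0,e,e)=c_0+\frac{s(J)}{R^2}+\max_{\sigma\in[-1,1]^N}\Big\{\sum_ig_i(\sigma_i)-\frac{\sigma^tJ\sigma}{R^2}\Big\}+O(R^{-3}),$$

*where $c_0=R^2\,tr\,\Delta^2+R\,tr\,\Delta(H_0+K_0)$. Both $R_0$ and the implied constant depend only on $\xi$.*

**Proof.** Let $f(Y)$ be the objective function. By polar decomposition of the diagonal blocks, write $Y=WU$, where $U=\bigoplus U_i$ is orthogonal and the diagonal blocks of $W$ are positive semidefinite. Write $W=I+S+Z$, with $S$ block diagonal and $Z$ zero on the diagonal blocks. Put $\omega:=\|Z\|_F$.

The diagonal blocks of $WW^t=I$ give $I+S_{ii}=(I-(ZZ^t)_{ii})^{1/2}$. So $\|S\|_*\le\omega^2$ and $\|S\|\le\min(1,\omega^2)\le\omega$. The other blocks then give $\|Z+Z^t\|_F\le3\omega^2$.

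We have $tr\,\Delta W\Delta W^t=tr\,\Delta^2-\frac12\|\Delta Z-Z\Delta\|_F^2$. For block diagonal $M$ and $M'$,

$$tr\,MWM'W^t=tr\,M(I+S)M'(I+S)^t+tr\,MZM'Z^t=tr\,MM'+O(\|M\|\|M'\|\omega^2).$$

As $U$ commutes with $\Delta$, it follows with $y:=Ue$ that

$$f(Y)=f(U)-\tfrac12R^2\|\Delta Z-Z\Delta\|_F^2+2e^tZy+O(R\omega^2). \tag{5.3}$$

If $Y$ is optimal, then $f(Y)\ge f(U)$. Since the $\xi_i$ are distinct, (5.3) forces $\omega=O(R^{-2})$ for large $R$. Replacing $Z$ by its skew-symmetric part then changes the right side of (5.3) by $O(R^{-4})$. For skew-symmetric $Z$, the two middle terms are

$$\sum_{i<j}\Big(-R^2(\xi_i-\xi_j)^2\|Z_{ij}\|_F^2+2\,tr\,Z_{ij}^t(e_iy_j^t-y_ie_j^t)\Big).$$

Put $\sigma_i:=e_i^ty_i=(U_i)_{11}$, so that $\|e_iy_j^t-y_ie_j^t\|_F^2=2-2\sigma_i\sigma_j$. The maximum of the displayed sum is $R^{-2}(s(J)-\sigma^tJ\sigma)$. It is attained at a skew-symmetric $Z^*$ with $\|Z^*\|_F=O(R^{-2})$. For given $\sigma$, the maximum of $f(U)$ is $c_0+\sum g_i(\sigma_i)$. This proves the upper bound.

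For the lower bound, take an optimal $\sigma$, a corresponding optimal $U$, and $W=\exp Z^*$. Then $\|W-I-Z^*\|_*=O(R^{-4})$. The same computation gives (5.3) with $Z^*$ in place of $Z$ and error $O(R^{-3})$. $\square$

**Lemma 5.3** *Let $E$ be an integer symmetric matrix of order $d\ge2$, and let $N=d^2$. There are distinct reals $\xi_1,\dots,\xi_N$, a matrix $G$ that agrees with $J$ off the diagonal, and nonzero reals $\gamma_1,\dots,\gamma_d$ with the following properties. The principal submatrix of $G$ on the indices $d+1,\dots,N$ is positive definite, and*

$$\min_{x_{d+1},\dots,x_N}x^tGx=\tau^tE\tau,\qquad\text{where }\ \tau_c=\gamma_cx_c\ \ (c\le d).$$

*These numbers can be taken to be algebraic, and can be computed from $E$.*

**Proof.** *One cluster.* Put $r=d-1$. For $y=(y_0,\dots,y_r)$ without zero entries, let $G(y)$ have off-diagonal entries $(j-j')^{-2}$ and the diagonal determined by $G(y)y=0$. Let $y^0_j=(-1)^{r-j}\binom rj$. Every vector has the form $x_j=y_j^0f(j)$ for a polynomial $f$ of degree at most $r$, and

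$$x^tG(y^0)x=-\frac12\sum_{j\ne j'}y^0_jy^0_{j'}\Big(\frac{f(j)-f(j')}{j-j'}\Big)^2=\frac12\sum_j(y_j^0)^2f'(j)^2. \tag{5.4}$$

To see the second equality, note that the squared quotient is a polynomial in $(j,j')$ of total degree at most $2r-2$. Since $y^0$ annihilates polynomials of degree less than $r$, the sum over all pairs, including $j=j'$, is zero.

Thus $G(y^0)$ is positive semidefinite with kernel spanned by $y^0$. Deleting its row and column $0$ leaves a positive definite matrix.

*Limiting interactions.* We choose distinct centres $\eta_1,\dots,\eta_d$ and functionals

$$\Lambda_cf:=f^{(r)}(\eta_c)+\sum_{l<r}\mu_{cl}f^{(l)}(\eta_c).$$

For $c\ne c'$, let $\Theta_{cc'}(\mu)$ be the result of applying $\Lambda_c$ and $\Lambda_{c'}$ to the two variables of $(\xi-\xi')^{-2}$. We want $\Theta_{cc'}=E_{cc'}$.

Suppose $\Lambda_{c'}$ has been chosen for $c'<c$. The rational functions $f_{c'}(\xi):=\Lambda_{c'}(\xi-\cdot)^{-2}$ have distinct poles, so they are linearly independent. Choose a new point $\eta_c$ at which their Wronskian is nonzero. As $c-1\le r$, the affine map $\mu_c\mapsto(\Lambda_cf_{c'})_{c'<c}$ is onto, and we can solve for $\mu_c$.

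At the resulting point $\mu^0$, the Jacobian of $(\Theta_{cc'})_{c'<c}$ is block triangular with surjective diagonal blocks. Hence it is surjective.

*Exact interactions.* Use the $d^2$ points $\xi_{cj}=\eta_c+\delta j$, $0\le j\le r$. Define vectors $y_c$ by

$$\sum_jy_{cj}\,j^l/l!=\delta^{r-l}\mu_{cl}\quad(l<r),\qquad\sum_jy_{cj}\,j^r/r!=1 .$$

Then $y_c$ is polynomial in $(\delta,\mu)$ and equals $y^0$ at $\delta=0$. If $f$ is analytic near $\eta_c$, Taylor expansion shows that $\delta^{-r}\sum_jy_{cj}f(\xi_{cj})$ extends analytically to $\delta=0$, with value $\Lambda_cf$.

Give $G$ the diagonal blocks $\delta^{-2}G(y_c)$ and the off-diagonal blocks of $J$. Write the $c$-th block of $x$ as $\delta^{-r}\tau_cy_c+w_c$ with $w_{c0}=0$. This means $\tau_c=\gamma_cx_{c0}$ with $\gamma_c=\delta^r/y_{c0}$. Let $w$ collect the $w_{cj}$ with $j\ge1$, and let $G'$ be the corresponding principal submatrix of $G$. Since $G(y_c)y_c=0$,

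$$x^tGx=\tau^tM\tau+2\tau^tCw+w^tG'w ,$$

where $M$, $C$ and $\delta^2G'$ are analytic in $(\delta,\mu)$ near $(0,\mu^0)$. At $\delta=0$, the off-diagonal part of $M$ is $\Theta(\mu)$, and $\delta^2G'$ is positive definite. Minimizing over $w$ leaves the quadratic form in $\tau$ with matrix

$$M-\delta^2C(\delta^2G')^{-1}C^t .$$

By the implicit function theorem, for small $\delta>0$ some $\mu$ near $\mu^0$ makes its off-diagonal entries equal to those of $E$. Its diagonal entries can be set freely by changing the diagonal of $G$ at the indices $(c,0)$. Number these indices first.

Finally, the assertions of the lemma form a system of polynomial equations and inequalities with integer coefficients. Since it has a real solution, an algebraic solution can be computed [17]. $\square$

**Theorem 5.1** *Unless FPT = W[1], no algorithm computes $OE(A,B)$ within $\varepsilon\|A\|\|B\|$, for all rational symmetric $A,B$ and rational $\varepsilon\in(0,1)$, in time*

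$$f\big(main(A)+main(B)\big)\cdot(\text{input length}/\varepsilon)^{O(1)}$$

*with $f$ computable. In particular, under the same assumption, none does so in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** Let a graph on $\{1,\dots,n_0\}$ with at least one edge be given, together with $k\ge2$. All multiplicative constants below are computable functions of $k$ alone.

*From cliques to a quadratic form.* We use a standard encoding by a Sidon set. Give vertex $x$ the label $x+3n_0x^2$. A sum of two labels determines the two vertices, and is at most $D:=8n_0^3$. Take $d=k+\binom k2$ variables $\tau_i$ and $\tau_{ij}$, $i<j$, and define $E$ by

$$\tau^tE\tau=\sum_{i<j}(\tau_{ij}-\tau_i-\tau_j)^2 .$$

The *allowed* values of $\tau_i$ are the labels. Those of $\tau_{ij}$ are the sums of the labels of two adjacent vertices. If there is a $k$-clique, the form vanishes at an allowed point. If there is none, the form is at least $1/4$ whenever each coordinate is within $1/6$ of an allowed value.

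Apply Lemma 5.3 to $E$. The output depends only on $k$, and $G$ is positive semidefinite because $E$ is. The minimizing vector $x(\tau)$ is linear in $\tau$. Choose $\eta=1/(C_1D)\le1$ so that $\|\eta\,x(\tau)\|_\infty\le1/8$ for $\tau\in[0,D+1]^d$.

*From the form to functions of one variable.* For $\sigma\in[-1,1]^N$ put $\tau_c(\sigma_c):=\gamma_c(\sigma_c-\frac34)/\eta$ for $c\le d$. Choose piecewise polynomial $C^2$ functions $\chi_i:[-1,1]\to[0,1]$, supported in $[9/16,15/16]$, with first two derivatives $O(D^2)$, as follows.

- For $i>d$, $\chi_i=1$ on $[5/8,7/8]$.
- For $c\le d$, $\chi_c=1$ where $\tau_c$ is allowed, and $\chi_c=0$ where $\tau_c$ is at distance at least $1/6$ from all allowed values.

Let $\sigma^0$ have all entries $3/4$. Since $G-J$ is diagonal, there are quadratic polynomials $q_i$ with

$$(\sigma-\sigma^0)^tG(\sigma-\sigma^0)=\sigma^tJ\sigma-\sum_iq_i(\sigma_i).$$

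Take $C_2\ge1+|q_i|$ on $[-1,1]$ for all $i$, and put $\varphi_i:=\chi_i\cdot(q_i+C_2)-C_2$. Then $q_i-\varphi_i$ is nonnegative, is zero where $\chi_i=1$, and is at least $1$ where $\chi_i=0$. Consider

$$\Psi(\sigma):=\sum_i\varphi_i(\sigma_i)-\sigma^tJ\sigma=-(\sigma-\sigma^0)^tG(\sigma-\sigma^0)-\sum_i(q_i-\varphi_i)(\sigma_i).$$

If there is a $k$-clique, then $\Psi=0$ at a point $\sigma^0+\eta\,x(\tau)$ of $[5/8,7/8]^N$. If there is none, then $\Psi\le-\eta^2/4$ on all of $[-1,1]^N$.

*From these functions to matrices.* Let $R=C_3D^2$, with $C_3$ a large integer. Then $\psi_i:=R^{-2}\varphi_i$ satisfies the hypotheses of Lemma 5.1. Apply that lemma with orders $m_i\ge R^3$, chosen so that $n:=1+\sum m_i$ is a perfect square and $n=O(R^3)$. Put $H=R\Delta+H_0$ and $K=R\Delta+K_0$. By Lemma 5.2, with
$$c_1:=c_0+s(J)/R^2+\sum_i\big(g_i(1)-\psi_i(1)\big),$$
we have

$$\Phi(H,K,e,e)\ge c_1-O(R^{-3})\quad\text{if there is a $k$-clique},$$

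$$\Phi(H,K,e,e)\le c_1-\frac{\eta^2}{4R^2}+O(R^{-3})\quad\text{otherwise}.$$

These estimates persist when $c_1$ and the diagonal entries of $H$ and $K$ are rounded to multiples of $R^{-7}$. The implied constants do not depend on $C_3$, whereas $\eta^2R=C_3/C_1^2$. So for large $C_3$, knowing $\Phi$ within $R^{-3}$ decides between the two cases.

As $n$ is a square, $v$ is rational. So is the reflection $P$ that exchanges $v$ with the first unit vector. Put

$$A:=P\begin{bmatrix}0&e^t\\e&H\end{bmatrix}P^t,\qquad B:=-P\begin{bmatrix}0&e^t\\e&K\end{bmatrix}P^t .$$

Then $OE(A,B)=-\Phi(H,K,e,e)$. The matrices $H$ and $K$ are diagonal, and $e$ has $d^2$ nonzero entries. Hence $main(A),main(B)\le d^2+1$. Also $\|A\|,\|B\|=O(R)$, so an accuracy with $1/\varepsilon=O(R^5)$ suffices.

The construction takes time polynomial in $n_0$, up to a factor depending on $k$. An algorithm as in the statement would therefore give FPT = W[1]. $\square$

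## 6 Discussion

The case of two main eigenvalues is far from convex. In Lemma 5.1, take $\psi$ with many strict local maxima of different heights, and take $m$ large. This gives instances with $main(A)=main(B)=2$ and arbitrarily many local minima of different values.

Nor is this case solved by the semidefinite relaxation of $YY^t=Y^tY=I$ used in [2]. Let $H=K=diag(1,0,-1)$, $a=(2,0,0)^t$ and $b=(0,0,1)^t$. Then (2.4) reads

$$F(\nu)=3-\big(\sqrt{2+2\nu_1}-\sqrt{1+\nu_2}\,\big)^2,$$

so $\Phi=3$. In the relaxation, give $Y_{13}$ the first moment $2/3$, give each $Y_{ii}$ the second moment $5/9$, and give $Y_{13},Y_{21},Y_{32}$ the second moment $4/9$. Set all other first and second moments to zero. This point is feasible and has value $10/3$.

After denominators are cleared, the matrices in the proof of Theorem 5.1 have entries polynomial in $n_0$, up to a factor depending on $k$. So the problem of [5] has no pseudopolynomial algorithm unless FPT = W[1]. We do not prove that it is strongly NP-hard.

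The algorithm of Section 4 relies on the ellipsoid method, and we make no claim about its speed in practice. Two questions remain open. The first is whether the running time in Theorem 4.1 can be made polynomial in $\log(1/\varepsilon)$. The second is whether the theorem extends to every fixed number of main eigenvalues, with an exponent that depends on that number.

## References

[1] K.M. Anstreicher and N.W. Brixius. A new bound for the quadratic assignment problem based on convex quadratic programming. *Mathematical Programming*, 89:341–357, 2001.

[2] K.M. Anstreicher and H. Wolkowicz. On Lagrangian relaxation of quadratic matrix constraints. *SIAM Journal on Matrix Analysis and Applications*, 22:41–55, 2000.

[3] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[4] A.I. Bobenko, W.K. Schief, Yu.B. Suris, and J. Techter. On a discretization of confocal quadrics. I. An integrable systems approach. *Journal of Integrable Systems*, 1, 2016.

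[5] Y. Chen and Y. Xia. *A rank-one linear term makes orthogonal trace minimization NP-hard.* arXiv:2612.06647, 2026.

[6] R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[7] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, 9:298–304, 1957.

[8] H.J. Fell. On the zeros of convex combinations of polynomials. *Pacific Journal of Mathematics*, 89:43–50, 1980.

[9] G. Finke, R.E. Burkard, and F. Rendl. Quadratic assignment problems. *Annals of Discrete Mathematics*, 31:61–82, 1987.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[11] S.W. Hadley, F. Rendl, and H. Wolkowicz. A new lower bound via projection for the quadratic assignment problem. *Mathematics of Operations Research*, 17:727–739, 1992.

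[12] H. Jin, Z. Yu, and X. Zhang. Orthogonal Gromov-Wasserstein discrepancy with efficient lower bound. In *Uncertainty in Artificial Intelligence*, 2022. arXiv:2205.05838.

[13] S.E. Karisch, F. Rendl, and H. Wolkowicz. Trust regions and relaxations for the quadratic assignment problem. In *Quadratic Assignment and Related Problems*, DIMACS Series 16, American Mathematical Society, 1994.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, Springer, 1983.

[15] F. Rendl and H. Wolkowicz. A projection technique for partitioning the nodes of a graph. *Annals of Operations Research*, 58:155–179, 1995.

[16] P. Rowlinson. The main eigenvalues of a graph: a survey. *Applicable Analysis and Discrete Mathematics*, 1:445–471, 2007.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

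[18] Y. Xu, W. Adams, and A. Gupte. *Polyhedral analysis of symmetric multilinear polynomials over box constraints.* arXiv:2012.06394, 2020.
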